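\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\MF}{\mathrm{MF}}

\title{One Policy for All Large Populations:\\
Constrained Mean-Field Control without Tightening the Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field control yields feasible policies for $N$-agent constrained reinforcement learning once the budget is tightened by an amount of order $1/\sqrt N$. The resulting policy depends on $N$. We ask whether one Lipschitz policy can be exactly optimal for the untightened mean-field problem and feasible for every large $N$. Under a constraint qualification and two non-degeneracy conditions, we construct such a policy. It loses $\cO(1/\sqrt N)$ in reward, and this order cannot be improved. The qualification is necessary and sufficient for following a mean-field plan at this rate with a safety margin, whether or not $N$ is known. Our policy measures the population size from its fluctuations and amplifies the measurement in the state distribution. Amplification can be unavoidable. In a three-state model, a single policy suffices if and only if $\gamma S_P>1$, whereas the existing constrained theory assumes $\gamma S_P<1$. Here $\gamma$ is the discount factor and $S_P$ is the closed-loop Lipschitz constant. For smooth models with a first-order descent direction for the cost, the loss against the mean-field optimum improves to $\cO(1/N)$.
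\end{abstract}

\section{Introduction}

Picture a utility that installs one control rule on the water heaters of all households joining a demand-response program. The heaters interact through the aggregate load, and the expected discounted cost per household must stay within a budget. The rule is shipped before anybody knows whether a thousand or a million households will join. How much of the budget should it hold back? A margin that protects the small population is wasted on the large one. A margin that suits the large population is overrun by the small one.

Such problems belong to cooperative constrained multi-agent reinforcement learning (CMARL). Without a constraint, an unknown population size does no harm. One solves the mean-field control (MFC) problem once and uses its solution for every $N$ \citep{gu2021}. With a constraint, \citet{mondal2024} observed that the feasible sets of the finite and infinite systems need not be nested. They restore feasibility by solving the constrained MFC (CMFC) problem with the budget lowered by an amount of order $1/\sqrt N$. This gives a different policy for each $N$. Their experiment instead runs an untightened mean-field policy on populations of different sizes, a use that their theorems do not cover. We therefore ask: \emph{can one policy be exactly optimal for the infinite population and feasible for all large finite ones?}

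The difficulty is that an optimal policy normally spends the whole budget, while fluctuations may add a cost of order $1/\sqrt N$. The policy must save this amount without being told $N$. It has no memory and, being Lipschitz, cannot read $N$ from the denominators of the empirical distribution. It does see the distance between that distribution and its mean-field prediction, which is a noisy measurement of $1/\sqrt N$. However, a saving of the right size may become available only after order $\log N$ steps. Our solution is to let the population store the measurement in its own state distribution until it is needed.

\subsection{Our Contribution}

We call a mean-field plan \emph{regular} if moving it by a small discounted distance $\epsilon$ can lower its cost in proportion to $\epsilon$. Theorem \ref{thm:equiv} shows that regularity is necessary for following the plan at rate $1/\sqrt N$ with a safety margin, even if one knows $N$, remembers the past and has public randomness. It also shows that regularity is sufficient for one memoryless Lipschitz policy to do so.

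Applied to an optimal plan, this gives zero constraint violation and a loss of $\cO(1/\sqrt N)$, with no tightening (Theorem \ref{thm:main}). The construction uses neither convexity nor differentiability. Proposition \ref{prop:regular} gives three sufficient conditions for regularity. Proposition \ref{prop:lower} shows that ignorance of $N$ can indeed cost order $1/\sqrt N$.

We then show that the usual condition $\gamma S_P<1$ can be the exact obstruction. For every $\gamma\in(1/2,1)$ there is a model in which, on a whole interval of budgets, a single policy suffices if and only if $\gamma S_P>1$ (Theorem \ref{thm:threshold}). Finally, for smooth models with a first-order descent direction, an arbitrarily weak feedback achieves the loss $\cO(1/N)$ (Theorem \ref{thm:smooth}).

\subsection{Related Works}

\textbf{Unconstrained Mean-Field Approximation}: Error bounds are given by \citet{gast2012}, \citet{gu2021} and \citet{motte2023}, among others. Lemma \ref{lem:basic} collects standard estimates. Its comparison with a mean-field system driven by the realized controls follows \citet{gast2012}. The $\cO(1/N)$ expansion behind Theorem \ref{thm:smooth} follows \citet{gast2018}.

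\textbf{Constrained Mean-Field Control}: The closest work is \citet{mondal2024}, whose model we adopt. Their rate uses concavity of the optimal value in the budget. We do not rely on concavity, since agents that randomize independently can have a duality gap \citep{chen2024}. \citet{jusup2024} learn safe policies for the infinite population, and \citet{daudin2023} proves a mean-field limit for diffusions with a state constraint. To our knowledge, the existence of one optimal policy that meets a discounted budget for all large $N$ has not been studied.

\textbf{Feasibility through Feedback}: In weakly coupled MDPs, per-step constraints can be enforced by re-solving a linear program at the observed distribution \citep{gast2022}. There the transitions are decoupled and feasibility is visible at each step. Cumulative constraints can be handled by adding the remaining budget to the state \citep{sootla2022}, but our policies have no such register. Using the controlled state to carry information goes back to \citet{witsenhausen1968}.

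\textbf{Mathematical Tools}: Regularity is a slope condition of the kind used in the theory of metric regularity \citep{ioffe2017}. The majorants in Section \ref{sec:proof} adapt the frequency envelopes of \citet{tao2001}. The model of Section \ref{sec:threshold} borrows the device behind Kupka's counterexample to Sard's theorem in infinite dimension \citep{kupka1965,lerario2024}, and the lazy expansions of \citet{erdos1990}.

\section{Model for Cooperative CMARL}

There are $N$ agents with finite state and action spaces $\X$ and $\U$. At time $t$, agent $i$ has state $x_t^i$ and action $u_t^i$. The empirical distributions of states and actions are $\mu_t^N$ and $\nu_t^N$. We write $|\cdot|$ for the $\ell_1$ norm of a vector and set
\[
\sigma\triangleq 1/\sqrt N .
\]

A \emph{rule} is a map $h:\X\to\mathcal P(\U)$, and $\|h-h'\|\triangleq\max_x|h(x)-h'(x)|$. At time $t$ the population uses a common rule $H_t$. Given the past, the actions $u_t^i\sim H_t(x_t^i)$ are independent. Given also the actions, the next states $x_{t+1}^i\sim P(x_t^i,u_t^i,\mu_t^N,\nu_t^N)$ are independent. For a discount factor $\gamma\in(0,1)$, the reward value is
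\[
V_N^R\triangleq\E\sum_{t\ge0}\frac{\gamma^t}{N}\sum_{i=1}^N r(x_t^i,u_t^i,\mu_t^N,\nu_t^N).
\]
The expectation includes the initial states. The cost value $V_N^C$ is defined in the same way from a cost function $c$.

A \emph{policy} $\bpi=(\pi_t)_{t\ge0}$ selects $H_t=\pi_t(\cdot,\mu_t^N)$. It is \emph{$L_Q$-Lipschitz} if
\[
\|\pi_t(\cdot,\mu)-\pi_t(\cdot,\mu')\|\le L_Q|\mu-\mu'|\qquad\text{for all }t,\mu,\mu'.
\]
As benchmarks we also allow \emph{general strategies}, in which $H_t$ may depend on $N$, the whole history and public randomness. For a budget $\zeta$, let
\begin{equation}\tag{CMARL}
V_N^*(\zeta)\triangleq\sup\{V_N^R:\ V_N^C\le\zeta\},
\end{equation}
where the supremum is over general strategies.

\section{Model for the Mean-Field Limit}

For a distribution $\mu$ and a rule $h$, put $\nu^{\MF}(\mu,h)\triangleq\sum_x\mu(x)h(x)$ and
\[
f^{\MF}(\mu,h)\triangleq\sum_{x,u}f\big(x,u,\mu,\nu^{\MF}(\mu,h)\big)\,h(x)(u)\,\mu(x),\qquad f\in\{r,c,P\}.
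\]
Fix an initial distribution $\mu_0$. A \emph{plan} is a sequence of rules $\bh=(h_t)_{t\ge0}$. It generates the flow $\mu_{t+1}=P^{\MF}(\mu_t,h_t)$ and the values
\[
R(\bh)\triangleq\sum_t\gamma^tr^{\MF}(\mu_t,h_t),\qquad
C(\bh)\triangleq\sum_t\gamma^tc^{\MF}(\mu_t,h_t).
\]
The distance between two plans is $d(\bh,\bh')\triangleq\sum_t\gamma^t\|h_t-h_t'\|$.

In the infinite population a policy has a deterministic flow $(\mu_t^\infty)$ and \emph{induces} the plan $h_t=\pi_t(\cdot,\mu_t^\infty)$. Its values $V_\infty^R(\bpi)$ and $V_\infty^C(\bpi)$ are those of that plan. Conversely, each plan is a policy with $L_Q=0$. The mean-field problem is therefore
\begin{equation}\tag{CMFC}\label{cmfc}
V_\infty^*(\zeta)\triangleq\sup\{R(\bh):\ C(\bh)\le\zeta\}.
\end{equation}

\begin{definition}
A Lipschitz policy $\bpi$, the same for every $N$, is \emph{universal} if $V_N^C(\bpi)\le\zeta$ for all sufficiently large $N$ and $V_N^R(\bpi)\to V_\infty^*(\zeta)$.
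\end{definition}

\section{Main Result: One Policy for All Large Populations}

We use three assumptions. The first concerns the reward, cost and transition functions.

\begin{assumption}\label{a:lip}
We have $|r|,|c|\le M$. With respect to $|\mu-\mu'|+|\nu-\nu'|$, the functions $r$ and $c$ are $L$-Lipschitz and $P$ is $L_P$-Lipschitz, where $L_P\ge0$. Moreover, $\gamma S<1$ for $S\triangleq1+2L_P$.
\end{assumption}

The closed-loop constant of \citet{mondal2024} is $S_P\triangleq S+L_Q(1+L_P)$. Their condition $\gamma S_P<1$ thus implies ours, which places no restriction on $L_Q$. The next assumption says that actions affect states.

\begin{assumption}\label{a:control}
There is $\kappa\in(0,1]$ such that, for all $\mu$, $h$ and $s\in(0,1]$, some rule $h'$ satisfies $\|h'-h\|\le s$ and $|P^{\MF}(\mu,h')-P^{\MF}(\mu,h)|\ge\kappa s$.
\end{assumption}

One direction of motion is enough. For example, suppose that $P$ does not depend on $\nu$ and that at every $(x,\mu)$ two actions have different transition laws. By compactness these laws can be taken at least some $\kappa_0>0$ apart. Pick $x$ with $\mu(x)\ge1/|\X|$. One of the two laws is at distance at least $\kappa_0/2$ from the law produced by $h(x)$. Mixing that action into $h(x)$ with weight $s/2$ gives $\kappa=\kappa_0/(4|\X|)$.

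The last assumption says that there is a fluctuation to observe.

\begin{assumption}\label{a:noise}
The variables $Z_N\triangleq\sqrt N\,|\mu_0^N-\mu_0|$ are bounded in $L^2$ and converge in distribution to a law without atoms.
\end{assumption}

By the central limit theorem, this holds if the initial states are sampled independently from a distribution $\mu_0$ that is not a point mass. Deterministic initial states are discussed at the end of this section.

We start with an intermediate result, proved in Appendix \ref{app:basic}. Let $\bH=(H_t)$ be the random plan realized in the $N$-agent system, and define the noise
\[
\xi_0\triangleq\mu_0^N-\mu_0,\qquad \xi_{t+1}\triangleq\mu_{t+1}^N-P^{\MF}(\mu_t^N,H_t).
\]

\begin{lemma}\label{lem:basic}
Let Assumption \ref{a:lip} hold and let $Z_N$ be bounded in $L^2$. Put $D\triangleq(M+2L)/(1-\gamma S)$. There are constants $g$ and $G$, independent of $N$ and of the strategy, for which the following hold.
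\begin{enumerate}
\item[(a)] $|P^{\MF}(\mu,h)-P^{\MF}(\mu',h')|\le S|\mu-\mu'|+(1+L_P)\|h-h'\|$. Replacing $(\mu_0,\bh)$ by $(\mu_0',\bh')$ changes $R$ and $C$ by at most $D\,[|\mu_0-\mu_0'|+d(\bh,\bh')]$.
\item[(b)] Under every general strategy, $\E|\xi_t|^2\le g^2\sigma^2$ for all $t$.
\item[(c)] Under every general strategy, $|V_N^R-\E R(\bH)|\le G\sigma$ and $|V_N^C-\E C(\bH)|\le G\sigma$.
\item[(d)] Under an $L_Q$-Lipschitz policy, $|\mu_t^N-\mu_t^\infty|\le\sum_{s\le t}S_P^{t-s}|\xi_s|$, and $V_N^J\to V_\infty^J$ for $J\in\{R,C\}$. If $\gamma S_P<1$, the error is $\cO(\sigma)$ uniformly over such policies.
\end{enumerate}
\end{lemma}

By part (c), an optimal plan with $C(\bh^*)<\zeta$ is already universal. A plan that exhausts the budget needs some way to economize.

\begin{definition}
A plan $\bh^*$ is \emph{regular} if there are $\alpha,\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, some plan $\bh$ satisfies $d(\bh,\bh^*)\le\epsilon$ and $C(\bh)\le C(\bh^*)-\alpha\epsilon$.
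\end{definition}

The cheaper plans need not vary continuously with $\epsilon$, and the times at which they differ from $\bh^*$ may depend on $\epsilon$.

\begin{theorem}\label{thm:equiv}
Under Assumptions \ref{a:lip}--\ref{a:noise}, the following are equivalent for a plan $\bh^*$.
\begin{enumerate}
\item[(i)] The plan $\bh^*$ is regular.
\item[(ii)] There are general strategies, one for each $N$, with $\E\,d(\bH,\bh^*)^2=\cO(1/N)$ and with $V_N^C\le C(\bh^*)-(G+1)/\sqrt N$ for all large $N$.
\item[(iii)] For every $k>0$ there is one Lipschitz policy that induces $\bh^*$, has $\E\,d(\bH,\bh^*)^2=\cO(1/N)$, and has $V_N^C\le C(\bh^*)-k/\sqrt N$ for all large $N$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proof}. Applying the theorem to an optimal plan answers our question. We call $\lambda\ge0$ a \emph{Lagrange multiplier} if $R(\bh)-\lambda[C(\bh)-\zeta]\le V_\infty^*(\zeta)$ for all plans $\bh$. One exists, for instance, if $V_\infty^*$ is concave and Slater's condition holds.

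\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:lip}--\ref{a:noise} hold and let \eqref{cmfc} have a regular optimal plan. Then there are a universal policy $\bpi$, exactly optimal for \eqref{cmfc}, and a number $N_0$ such that
\[
V_N^C(\bpi)\le\zeta\quad\text{and}\quad|V_N^R(\bpi)-V_\infty^*(\zeta)|=\cO(1/\sqrt N)\qquad\text{for }N\ge N_0.
\]
In addition:
\begin{enumerate}
\item[(a)] If a Lagrange multiplier exists, then $V_N^*(\zeta)-V_N^R(\bpi)=\cO(1/\sqrt N)$.
\item[(b)] Suppose that the monotone function $V_\infty^*$ is differentiable at $\zeta$, as it is at almost every feasible budget. Fix $L_Q$ with $\gamma S_P<1$. Then no feasible $L_Q$-Lipschitz policy, even one chosen for the given $N$, beats $\bpi$ by more than $\cO(1/\sqrt N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Theorem \ref{thm:equiv}(iii) with $k=1$. Lemma \ref{lem:basic}(a) and (c) give
\[
|V_N^R(\bpi)-R(\bh^*)|\le G\sigma+D\,\E\,d(\bH,\bh^*)=\cO(\sigma).
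\]
For (a), a feasible general strategy has $\E C(\bH)\le\zeta+G\sigma$, and hence $V_N^R\le V_\infty^*(\zeta)+(1+\lambda)G\sigma$. For (b), Lemma \ref{lem:basic}(d) bounds the reward of the competitor by $V_\infty^*(\zeta+\cO(\sigma))+\cO(\sigma)=V_\infty^*(\zeta)+\cO(\sigma)$.
\end{proof}

The next result lists conditions that guarantee regularity. None of them restricts the reward function. The proof is in Appendix \ref{app:regular}.

\begin{proposition}\label{prop:regular}
Let Assumption \ref{a:lip} hold and let $\bh^*$ be a plan with flow $(\mu_t^*)$. Each of the following makes $\bh^*$ regular.
\begin{enumerate}
\item[(a)] \emph{Descent direction.} For some plan $\bar\bh$, $\limsup_{s\downarrow0}\,[C((1-s)\bh^*+s\bar\bh)-C(\bh^*)]/s<0$.
\item[(b)] \emph{Standing reserve.} There is $\rho>0$ such that, for every $t$, some plan started from $\mu_t^*$ costs at least $\rho$ less than $(h_t^*,h_{t+1}^*,\dots)$ does.
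\item[(c)] \emph{Slater slack exceeding the nonconvexity.} Some plan $\bar\bh$ satisfies
\[
C(\bh^*)-C(\bar\bh)>\frac{\omega+8\gamma DL_P}{1-\gamma}.
\]
Here $\omega=0$ if $c^{\MF}$ is convex in the joint state-action law, and $\omega=8L$ otherwise. In this case we first reset $h_t^*(x)=\bar h_t(x)$ wherever $\mu_t^*(x)=0$, which changes neither the flow nor the values.
\end{enumerate}
\end{proposition}

For example, with decoupled transitions and a convex congestion cost, Slater's condition alone gives regularity at every binding budget. The rate in Theorem \ref{thm:main}(a) is optimal, as we prove in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:lower}
There is a model satisfying the hypotheses of Theorem \ref{thm:main}(a) in which every Lipschitz policy $\bpi$ has $\limsup_N\sqrt N\,[V_N^*(\zeta)-V_N^R(\bpi)]>0$.
\end{proposition}

Finally, consider deterministic initial states with $|\mu_0^N-\mu_0|=o(\sigma)$. Suppose that $P$ does not depend on $\nu$ and that, under $h_0^*$, some state of positive mass has a random successor. Lindeberg's theorem then gives Assumption \ref{a:noise} at time $1$. If $(h_1^*,h_2^*,\dots)$ is regular from $\mu_1^*$, as it is under condition (b), we can play $h_0^*$ and apply Theorem \ref{thm:equiv}(iii) from time $1$ on. A large $k$ absorbs the $\cO(\sigma)$ error of the first step, so the conclusions of Theorem \ref{thm:main} still hold.

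\section{Proof of Theorem \ref{thm:equiv}}\label{sec:proof}

Clearly (iii) implies (ii). Assume (ii), write $d=d(\bH,\bh^*)$, and let $\E d^2\le A^2\sigma^2$. By Lemma \ref{lem:basic}, the saving $X=C(\bh^*)-C(\bH)$ satisfies $\E X\ge\sigma$ and $X\le Dd$. With $A'=2DA^2$,
\[
\E\big[X\mathbf 1\{d>A'\sigma\}\big]\le\frac{D\,\E d^2}{A'\sigma}\le\frac\sigma2 .
\]
Hence some realization has $d\le A'\sigma$ and $X\ge\sigma/2$. For every small $\epsilon$ there is a large $N$ with $\epsilon/2\le A'\sigma\le\epsilon$. This proves (i) with $\alpha=1/(4A')$.

It remains to derive (iii) from (i). We select cheaper plans at a geometric sequence of scales, called \emph{levels}. The initial fluctuation chooses a level. The population then remembers that level through its distance from the flow $(\mu_t^*)$ of $\bh^*$.

\subsection{Levels and Envelopes}

Fix $\beta\in(S,1/\gamma)$ and define, in this order,
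\begin{gather*}
\theta=\gamma\beta,\qquad \Lambda=\frac1{\gamma\theta},\qquad W=\frac{12}{1-\theta},\qquad B=\frac{2S+\beta}{\beta-S},\\
\eta=\min\Big\{1,\frac{\alpha}{2DW}\Big\},\qquad b=\frac{\kappa\eta}{8\Lambda},\qquad q=\frac b{4B}.
\end{gather*}
Thus $\theta<1$, $b<1<B$ and $q<1/4$. Decrease $\epsilon_0$ so that $W\epsilon_0\le1$. For $j\ge0$ put $\epsilon_j=\epsilon_0q^j$, and let $\bh^j$ be a plan supplied by regularity for $\epsilon=\epsilon_j$.

The deviations $\|h_t^j-h_t^*\|$ can vary erratically with $j$ and $t$, so we replace them by slowly varying majorants. Set
\[
p_{j,t}=\frac{\gamma^t\|h_t^j-h_t^*\|}{\epsilon_j}+\mathbf 1\{t=0\},\qquad
w_t^j=\epsilon_j\gamma^{-t}\sum_{i,s\ge0}2^{-|j-i|}\theta^{|t-s|}p_{i,s}.
\]
We have $\sum_tp_{j,t}\le2$ and $p_{j,0}\ge1$. The double sum changes by a factor in $[\theta,1/\theta]$ when $t$ increases by one, and by a factor in $[1/2,2]$ when $j$ does. Therefore
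\begin{gather}
\|h_t^j-h_t^*\|\le w_t^j,\qquad \beta^t\epsilon_j\le w_t^j,\qquad \sum_t\gamma^tw_t^j\le W\epsilon_j,\label{w1}\\
\beta w_t^j\le w_{t+1}^j\le\Lambda w_t^j,\qquad w_t^{j+1}\le2q\,w_t^j.\label{w2}
\end{gather}
Call level $j$ \emph{active} at time $t$ if $\eta w_t^j\le2$. All levels are active at time $0$. If $j$ is active at time $t$, then it is active at all earlier times, and all larger indices are active at time $t$. At each time, all sufficiently large indices are active.

\subsection{Construction of the Policy}

We first perturb each $\bh^j$ so that its flow stays away from $(\mu_t^*)$. Start from $\tilde\mu_0^j=\mu_0$. If $j$ is active at time $t$, apply Assumption \ref{a:control} at $(\tilde\mu_t^j,h_t^j)$ with $s=\eta w_t^j/2$. The rules $h_t^j$ and $h'$ lead to distributions at least $\kappa s$ apart. One of these distributions is thus at distance at least $\kappa s/2$ from $\mu_{t+1}^*$. Call it $\tilde\mu_{t+1}^j$, and call the rule that produces it $\tilde h_t^j$. By \eqref{w1} and \eqref{w2},
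\begin{equation}\label{mark}
\|\tilde h_t^j-h_t^j\|\le\eta w_t^j,\qquad
\|\tilde h_t^j-h_t^*\|\le2w_t^j,\qquad
|\tilde\mu_{t+1}^j-\mu_{t+1}^*|\ge2b\,w_{t+1}^j.
\end{equation}

Let $\tau\in(0,1)$ and $K\ge1$ be parameters, to be chosen last. Define intervals
\[
I_0^j=[(1+\tau)\epsilon_{j+1},\ \epsilon_j],\qquad I_t^j=[b\,w_t^j,\ Bw_t^j]\quad(t\ge1).
\]
For each $t$ these intervals are disjoint and decrease to $0$ as $j$ grows. For $t\ge1$ this follows from $Bw_t^{j+1}\le bw_t^j/2$.

Define a rule-valued function $\Gamma_t$ on $[0,\infty)$ as follows. It equals $\tilde h_t^j$ on $I_t^j$ for each active $j$. It is affine between consecutive such intervals and constant above the highest one. Finally, $\Gamma_t(0)=h_t^*$. Our policy is
\[
\pi_0(\cdot,\mu)=\Gamma_0(K|\mu-\mu_0|),\qquad \pi_t(\cdot,\mu)=\Gamma_t(|\mu-\mu_t^*|)\quad(t\ge1).
\]
It does not involve $N$, and it induces $\bh^*$. By \eqref{mark}, $\Gamma_t$ is continuous at $0$ and $\|\tilde h_t^j-\tilde h_t^{j+1}\|\le4w_t^j$. The gap below $I_t^j$ has length at least $bw_t^j/2$ for $t\ge1$, and length $\tau q\epsilon_j$ for $t=0$. Hence the policy is Lipschitz, with $L_Q=\max\{8/b,\ 4WK/(\tau q)\}$.

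For every $j$ and $t$ we also have
\begin{equation}\label{small}
0\le z\le\max I_t^j\quad\Longrightarrow\quad\|\Gamma_t(z)-h_t^*\|\le2w_t^j.
\end{equation}
For active $j$ this follows from \eqref{mark} and convexity. For inactive $j$ it holds because $w_t^j>2$.

\subsection{Two Pathwise Bounds}

Run the policy with $N$ agents and put
\[
\delta_t=|\mu_t^N-\mu_t^*|,\qquad Y=K|\xi_0|,\qquad \Xi=\sum_{t\ge0}\beta^{-t}|\xi_t|.
\]
The variable $Y$ is the initial measurement, and $\Xi$ is the noise that may corrupt it. The first lemma limits the damage when the level is misread.

\begin{lemma}\label{lem:contain}
If $\max\{Y,\Xi\}\le\epsilon_j$, then $\delta_t\le Bw_t^j$ and $\|H_t-h_t^*\|\le2w_t^j$ for all $t$. Consequently, $d(\bH,\bh^*)\le A_1(Y+\Xi)$ on every path, with $A_1$ independent of $K$, $\tau$ and $N$.
\end{lemma}

\begin{proof}
We have $|\xi_t|\le\beta^t\epsilon_j\le w_t^j$. Together with \eqref{small}, this gives both bounds at $t=0$. If they hold at time $t$, then Lemma \ref{lem:basic}(a) and \eqref{w2} give
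\[
\delta_{t+1}\le S(B+2)w_t^j+w_{t+1}^j\le\Big(\frac{S(B+2)}\beta+1\Big)w_{t+1}^j=Bw_{t+1}^j.
\]
Now \eqref{small} completes the induction. By \eqref{w1}, $d(\bH,\bh^*)\le2W\epsilon_j$.

If $Y+\Xi\le\epsilon_0$, take the infimum over all $j$ with $\epsilon_j\ge Y+\Xi$ to obtain $d\le2W(Y+\Xi)/q$. Otherwise use $d\le2/(1-\gamma)$. Thus $A_1=\max\{2W/q,\ 2/((1-\gamma)\epsilon_0)\}$ works.
\end{proof}

Let $\mathcal G$ be the event that $Y\in\bigcup_jI_0^j$ and $\Xi\le bY$. On this event the level is remembered.

\begin{lemma}\label{lem:save}
On $\mathcal G$ we have $C(\bH)\le C(\bh^*)-\alpha Y/2$.
\end{lemma}

\begin{proof}
Let $Y\in I_0^j$, so that $\Xi\le b\epsilon_j$ and $H_0=\tilde h_0^j$. Suppose that $j$ is active at time $t\ge1$ and that $H_s=\tilde h_s^j$ for all $s<t$. Then
\[
|\mu_t^N-\tilde\mu_t^j|\le\sum_{s\le t}S^{t-s}|\xi_s|\le\beta^t\,\Xi\le b\,w_t^j.
\]
By \eqref{mark}, $\delta_t\ge bw_t^j$. By Lemma \ref{lem:contain}, $\delta_t\le Bw_t^j$. Hence $\delta_t\in I_t^j$ and $H_t=\tilde h_t^j$.

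It follows that $\|H_t-h_t^j\|\le\eta w_t^j$ while $j$ is active. The same bound holds afterwards, because then $\eta w_t^j>2$. Thus $d(\bH,\bh^j)\le\eta W\epsilon_j$, and
\[
C(\bH)\le C(\bh^*)-\alpha\epsilon_j+D\eta W\epsilon_j\le C(\bh^*)-\alpha\epsilon_j/2 .
\]
Since $Y\le\epsilon_j$, the lemma follows.
\end{proof}

\subsection{Choice of the Parameters}

The two lemmas give, on every path,
\[
C(\bH)-C(\bh^*)\le-\frac\alpha2Y+\Big(\frac\alpha2+DA_1\Big)(Y+\Xi)\mathbf 1_{\mathcal G^c}.
\]
Since $\beta>1$, Lemma \ref{lem:basic}(b) provides a constant $A_2$, independent of $K$ and $\tau$, with $\|\Xi\|_{L^2}\le A_2\sigma$ and $\|Y+\Xi\|_{L^2}\le A_2K\sigma$. In particular, $\E\,d(\bH,\bh^*)^2=\cO(1/N)$. By Assumption \ref{a:noise}, there is $m>0$ with $\E Z_N\ge m$ for large $N$. As $Y=K\sigma Z_N$, the Cauchy--Schwarz inequality and Lemma \ref{lem:basic}(c) yield
\begin{equation}\label{margin}
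V_N^C-C(\bh^*)\le G\sigma-K\sigma\Big[\frac{\alpha m}2-\Big(\frac\alpha2+DA_1\Big)A_2\sqrt{\Prob(\mathcal G^c)}\Big].
\end{equation}
Fix $p_0>0$ such that the bracket is at least $\alpha m/4$ whenever $\Prob(\mathcal G^c)\le p_0$. This number is independent of $K$ and $\tau$. We now bound three ways in which $\mathcal G$ can fail.

First, choose $0<z_1<z_2$ with $\Prob(Z_N\notin[z_1,z_2])<p_0/3$ for large $N$. When $Z_N\in[z_1,z_2]$, we have $Y\in(0,\epsilon_0]$ once $N$ is large in terms of $K$.

Second, such a $Y$ may miss every $I_0^j$. Then $Z_N\in(a,(1+\tau)a)$ for some $a=\epsilon_{j+1}/(K\sigma)\in(z_1/2,z_2)$. Whatever $K$ and $N$ are, there are at most $1+\log(2z_2/z_1)/\log(1/q)$ such intervals, each of length at most $\tau z_2$. The limit law has no atoms, so the distribution functions of $Z_N$ converge uniformly to a uniformly continuous function. We can therefore fix $\tau$ so that these intervals have total probability below $p_0/3$ for large $N$.

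Third, Markov's inequality gives $\Prob(\Xi>bK\sigma z_1)\le A_2/(bKz_1)$.

Choose $K$ so that this last bound is below $p_0/3$ and $K\alpha m/4\ge G+k$. Then $\Prob(\mathcal G^c)\le p_0$ for large $N$, and \eqref{margin} proves (iii). \qed

\section{A Sharp Threshold at $\gamma S_P=1$}\label{sec:threshold}

The policy constructed above may have a large Lipschitz constant. One might hope to find a universal policy inside the class $\gamma S_P<1$. We show that this is impossible in general, and that the boundary of that class is the exact threshold in the following model.

Fix $\gamma\in(1/2,1)$. Let $\X=\{+,-,\dagger\}$ and $\U=\X\times\{0,1\}$. The first component of an action is the next state of the agent, and the second says whether it works. Thus $L_P=0$ and $S_P=1+L_Q$. The initial states are independent and uniform on $\{+,-\}$. Let $a$ be the fraction of agents that work and let $I=\mu(+)-\mu(-)$. Put
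\[
\phi(a)=3a^2-2a^3,\qquad r=\phi(a)-6a(1-a),\qquad c=\phi(a)+\frac{40}{(1-\gamma)^2}|I| .
\]

\begin{theorem}\label{thm:threshold}
For every $\zeta\in(0,1/(1-\gamma))$, this model satisfies the hypotheses of Theorem \ref{thm:main}(a), and $V_\infty^*(\zeta)=\zeta$. An $L_Q$-Lipschitz universal policy exists if and only if $\gamma S_P>1$. More precisely:
\begin{enumerate}
\item[(a)] If $\gamma S_P\le1$, every $L_Q$-Lipschitz policy satisfies $V_N^C(\bpi)\ge V_\infty^R(\bpi)+1/\sqrt N$ for every $N$.
\item[(b)] If $\gamma S_P>1$, some $L_Q$-Lipschitz universal policy has $V_N^*(\zeta)-V_N^R(\bpi)=\cO(1/\sqrt N)$.
\end{enumerate}
\end{theorem}

Part (a) shows that the tightening of \citet{mondal2024} is unavoidable in their policy class. A policy of that class which is feasible for a single size $N$ gives up at least $1/\sqrt N$ in the limit.

The reason is that optimal plans have $a_t\in\{0,1\}$, where $\phi'$ vanishes. Small changes of a plan therefore save nothing to first order. A saving of order $\sigma$ can instead be made by a large change at a time $T$ with $\gamma^T\approx\sigma$. For this, a fluctuation of size $\sigma$ must grow to order one by time $T$, which is a growth rate of $1/\gamma$ per step. In part (b), the state $\dagger$ serves as an alarm that spreads slightly faster than this. The proof is in Appendix \ref{app:threshold}. Appendix \ref{app:necessary} shows that neither Assumption \ref{a:control} nor regularity can be deleted from Theorem \ref{thm:main}.

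\section{A Faster Rate in the Smooth Case}

If the model is smooth and the cost can be lowered to first order, no amplification is needed. The next assumption replaces Assumptions \ref{a:control} and \ref{a:noise}.

\begin{assumption}\label{a:smooth}
The functions $r$, $c$ and $P$ have Lipschitz derivatives in $(\mu,\nu)$, and $\gamma S^2<1$. The initial states are independent with law $\mu_0$.
\end{assumption}

\begin{theorem}\label{thm:smooth}
Let Assumptions \ref{a:lip} and \ref{a:smooth} hold and let $\bh^*$ be optimal for \eqref{cmfc}. Suppose that there are a time $t_0$, a rule $\bar h$ and $z>0$ with two properties:
\begin{enumerate}
\item[(a)] $C$ has a negative directional derivative when $h_{t_0}^*$ is moved towards $\bar h$;
\item[(b)] when the agents follow $\bh^*$, $\liminf_N\Prob(|\mu_{t_0}^N-\mu_{t_0}^*|\ge z/\sqrt N)>0$.
\end{enumerate}
Then, for every $L_Q>0$, some $L_Q$-Lipschitz universal policy has $|V_N^R(\bpi)-V_\infty^*(\zeta)|=\cO(1/N)$.
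\end{theorem}

For $t_0=0$, property (b) holds whenever $\mu_0$ is not a point mass. The policy differs from $\bh^*$ at one time only, where it backs off in proportion to the \emph{square} of the observed fluctuation. The proof is in Appendix \ref{app:smooth}.

\section{Conclusions}

For regular optimal plans, feedback on the empirical distribution can replace an $N$-dependent tightening of the budget, with no loss in the rate. In general this requires policies that amplify fluctuations, which the usual contraction condition excludes. Our results are existence statements for a known model. The policies depend on time, the constants depend on the plan, and we do not bound $N_0$ explicitly. Learning a universal policy from samples, and making it stationary, remain open.

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(a) Let $e=|\mu-\mu'|$ and $\Delta=\|h-h'\|$. The two joint state-action laws differ by at most $e+\Delta$, and so do their action marginals. Changing first the joint law and then the arguments $(\mu,\nu)$ shows that $P^{\MF}$ changes by at most $(e+\Delta)+L_P(2e+\Delta)$. In the same way, $r^{\MF}$ and $c^{\MF}$ change by at most $(M+2L)(e+\Delta)$.

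Along two flows we thus have $e_{t+1}\le S(e_t+\Delta_t)$. The sum $\Sigma=\sum_t\gamma^t(e_t+\Delta_t)$ satisfies $\Sigma\le e_0+d(\bh,\bh')+\gamma S\,\Sigma$, which gives the constant $D$.

(b) The average of $N$ independent random probability vectors in $\mathbb R^n$ has mean squared $\ell_1$ deviation at most $n/N$, because $|v|^2\le n\sum_iv_i^2$. Condition on the past and write $\nu=\nu^{\MF}(\mu_t^N,H_t)$. Then $\E|\nu_t^N-\nu|^2\le|\U|/N$. Put $\bar P(\nu')=\frac1N\sum_iP(x_t^i,u_t^i,\mu_t^N,\nu')$, so that
\[
\xi_{t+1}=\big[\mu_{t+1}^N-\bar P(\nu_t^N)\big]+\big[\bar P(\nu_t^N)-\bar P(\nu)\big]+\big[\bar P(\nu)-P^{\MF}(\mu_t^N,H_t)\big].
\]
The three terms have conditional $L^2$ norms at most $\sigma\sqrt{|\X|}$, $\sigma L_P\sqrt{|\U|}$ and $\sigma\sqrt{|\X|}$. For the first term, condition also on the actions. The bound on $\xi_0$ holds by hypothesis.

(c) Let $(\mu_t^{\bH})$ be the mean-field flow of the realized plan, started at $\mu_0$. By (a), $|\mu_t^N-\mu_t^{\bH}|\le\sum_{s\le t}S^{t-s}|\xi_s|$ on every path. The expected average reward at time $t$ is within $L\sigma\sqrt{|\U|}$ of $\E\,r^{\MF}(\mu_t^N,H_t)$, and likewise for the cost. Summing over $t$ gives $G=(Dg+L\sqrt{|\U|})/(1-\gamma)$.

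(d) By (a), the map $\mu\mapsto P^{\MF}(\mu,\pi_t(\cdot,\mu))$ is $S_P$-Lipschitz, which gives the first bound. The expected distance from $\bH$ to the induced plan is at most $L_Q\sum_t\gamma^t\E|\mu_t^N-\mu_t^\infty|$. This tends to zero by dominated convergence, and it is $\cO(\sigma)$ if $\gamma S_P<1$. Now apply (a) and (c). \qed

\section{Proof of Proposition \ref{prop:regular}}\label{app:regular}

(a) The plan $(1-s)\bh^*+s\bar\bh$ is at distance $s\,d(\bar\bh,\bh^*)$ from $\bh^*$. For small $s$, its saving is at least a fixed positive multiple of $s$.

(b) For $\epsilon\le1$, let $T$ be the least integer with $2\gamma^T/(1-\gamma)\le\epsilon$. Follow $\bh^*$ before time $T$ and then switch to the cheaper continuation. The distance is at most $\epsilon$, and the saving is at least $\rho\gamma^T\ge\rho\gamma(1-\gamma)\epsilon/2$.

(c) Let $m_t^*,\bar m_t$ be the joint state-action laws of the two plans, and let $c_t^*,\bar c_t$ be their stage costs. Let $\hat\mu_t$ and $h_t^s$ be the state marginal and the conditional action law of $(1-s)m_t^*+s\bar m_t$. Where $\hat\mu_t(x)=0$, take $h_t^s(x)=\bar h_t(x)$. After the stated reset, $\|h_t^s-h_t^*\|=\cO(s)$ for each fixed $t$.

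The pair of marginals of the mixture is within $4s$ of that of $m_t^*$, and within $4$ of that of $\bar m_t$. The second component has weight $s$, so
\[
|P^{\MF}(\hat\mu_t,h_t^s)-\hat\mu_{t+1}|\le8L_Ps,\qquad
c^{\MF}(\hat\mu_t,h_t^s)\le(1-s)c_t^*+s\bar c_t+\omega s.
\]
Let $\bh^{s,T}$ use $h_t^s$ for $t<T$ and $h_t^*$ afterwards. Every continuation cost is $D$-Lipschitz in the starting distribution, and $|\hat\mu_T-\mu_T^*|\le2s$. Telescoping along $(\hat\mu_t)$ gives
\[
C(\bh^{s,T})-C(\bh^*)\le s\Big[\sum_{t<T}\gamma^t(\bar c_t-c_t^*)+\frac{\omega+8\gamma DL_P}{1-\gamma}+2D\gamma^T\Big].
\]
Fix $T$ so large that the bracket is negative. Since $d(\bh^{s,T},\bh^*)=\cO(s)$, the plan $\bh^*$ is regular. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $\X=\{-1,1\}\times\{0,1\}$ and $\U=\{0,1\}$. The first coordinate of each state is a fair sign, drawn independently at every time, including $t=0$. The second coordinate records the previous action and starts at $0$. Let $I$ and $a$ be the population means of the two coordinates. Take $r=-\big||I|-a\big|$, $c=-u$ and $\zeta=0$.

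Assumptions \ref{a:lip}--\ref{a:noise} hold and every strategy is feasible. The plan $u\equiv0$ is optimal, it is regular by Proposition \ref{prop:regular}(a), and $\lambda=0$ is a multiplier.

Let $Z$ be standard normal. The convex function $\ell(v)=\E\big||Z|-v\big|$ has a unique minimizer $v^*>0$, the median of $|Z|$. For $t\ge1$, the variable $I_t$ is independent of $a_t$, and $I_t/\sigma\to Z$ in Wasserstein distance $W_1$. The expected reward at time $t$ is therefore $-\sigma[\E\,\ell(a_t/\sigma)+o(1)]$, uniformly in $t\ge1$ and in the strategy. Playing $u=1$ with probability $v^*\sigma$ attains $-\sigma[\ell(v^*)+o(1)]$ at all these times. The reward at time $0$ cannot be influenced.

Suppose that a Lipschitz policy has $V_N^*(0)-V_N^R(\bpi)=o(\sigma)$. Then $\E\,\ell(a_1/\sigma)\to\ell(v^*)$. We can write $\E[a_1\mid I_0]=f(I_0)$ with a Lipschitz function $f:\mathbb R\to\mathbb R$ that does not depend on $N$. Jensen's inequality gives $\E\,\ell(f(I_0)/\sigma)\to\ell(v^*)$. The maps $z\mapsto f(\sigma z)/\sigma$ are uniformly Lipschitz, so we may replace $I_0$ by $\sigma Z$. Hence
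\[
f(\sigma Z)/\sigma\to v^*\quad\text{in probability}.
\]
The law of $Z/2$ has a bounded density with respect to that of $Z$, so also $f(\sigma Z/2)/\sigma\to v^*$. But the display for $4N$ agents says that $f(\sigma Z/2)/\sigma\to v^*/2$. This is a contradiction. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\subsection{The Mean-Field Problem}

Since $r\le c$, every plan has $R\le C$. Define the lazy expansion of $\zeta$ by
\[
z_0=\zeta,\qquad i_t=\mathbf 1\{z_t>\gamma/(1-\gamma)\},\qquad z_{t+1}=(z_t-i_t)/\gamma .
\]
By induction, $\rho\le z_t\le1/(1-\gamma)$, where $\rho=\min\{\zeta,\ (2\gamma-1)/(\gamma(1-\gamma))\}>0$. Hence $z_t=\sum_{s\ge0}\gamma^si_{t+s}$.

Consider the plan in which nobody changes state and all agents work exactly when $i_t=1$. It has $R=C=\zeta$. Thus it is optimal, $V_\infty^*(\zeta)=\zeta$, and $\lambda=1$ is a multiplier. Stopping all work at time $t$ lowers the continuation cost by $z_t\ge\rho$, so the plan is regular by Proposition \ref{prop:regular}(b). Assumption \ref{a:lip} is clear, and Assumptions \ref{a:control} and \ref{a:noise} hold by the criteria stated after them.

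\subsection{Proof of Part (a)}

Let $a_t$ and $a_t^N$ be the working fractions under $\bpi$ in the infinite and finite systems, and put $e_t=a_t^N-a_t$. In this model the next states are conditionally independent given the current ones, so $\E|\xi_t|^2\le3\sigma^2$. Lemma \ref{lem:basic}(d) and $S_P\le1/\gamma$ give
\[
\big(\E|\mu_t^N-\mu_t^\infty|^2\big)^{1/2}\le\frac{\sqrt3\,\sigma\gamma^{-t}}{1-\gamma}.
\]
Given $\mu_t^N$, the variable $e_t$ has standard deviation at most $\sigma/2$. Its mean is at most $\frac12(1+L_Q)|\mu_t^N-\mu_t^\infty|\le|\mu_t^N-\mu_t^\infty|$ in absolute value. Therefore $\E e_t^2\le\min\{1,v^2\gamma^{-2t}\}$, where $v=3\sigma/(1-\gamma)$. Splitting the sum according to whether $\gamma^t>v$ gives
\[
\sum_t\gamma^t\,\E e_t^2\le\frac{2v}{1-\gamma}=\frac{6\sigma}{(1-\gamma)^2}.
\]
Since $\phi'(a)=6a(1-a)$, $|\phi''|\le6$ and $|e_t|\le1$, Taylor's formula gives
\begin{equation}\label{taylor}
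\phi(a_t^N)\ge\phi(a_t)-6a_t(1-a_t)-3e_t^2 .
\end{equation}
The initial imbalance has $\E I_0^2=\sigma^2$ and $\E I_0^4\le3\sigma^4$. H\"older's inequality gives $\E|I_0|\ge\sigma/\sqrt3\ge\sigma/2$. Summing \eqref{taylor} and keeping only the imbalance cost at time $0$, we obtain
\[
V_N^C(\bpi)\ge V_\infty^R(\bpi)-\frac{18\sigma}{(1-\gamma)^2}+\frac{20\sigma}{(1-\gamma)^2}\ge V_\infty^R(\bpi)+\sigma .
\]
A universal policy would have $V_\infty^R(\bpi)=\zeta$ by Lemma \ref{lem:basic}(d), and would thus be infeasible for every $N$. So none exists.

\subsection{Proof of Part (b)}

Choose $\chi$ with $1/\gamma<\chi<\min\{1+L_Q,\,2,\,\gamma^{-2}\}$, and write $\chi=\gamma^{-p}$. Then $1<p<2$.

Agents at $\dagger$ stay there and never work. All other agents work exactly when $i_t=1$. They move to $\dagger$ with probability $f_t(\mu)$ and otherwise keep their state, where
\[
f_0(\mu)=\big(\min\{K|\mu-\mu_0|,\,s_0\}\big)^p,\qquad f_t(\mu)=(\chi-1)\,\mu(\dagger)\quad(t\ge1).
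\]
The constant $K$ is chosen below. Given $K$, take $s_0\in(0,1/4]$ with $2pKs_0^{p-1}\le L_Q$. Since $2|\mu(\dagger)-\mu'(\dagger)|\le|\mu-\mu'|$, the policy is $L_Q$-Lipschitz. In the infinite population nobody reaches $\dagger$, so the policy is optimal there.

In the finite system let $y_t=\mu_t^N(\dagger)$, so that $a_t^N=i_t(1-y_t)$. We have $\phi(1-y)=1-\phi(y)$ and $0\le\phi(y)+6y(1-y)\le6y$. Therefore
\begin{equation}\label{values}
\begin{gathered}
V_N^C=\zeta-\sum_t\gamma^ti_t\,\E\phi(y_t)+\frac{40}{(1-\gamma)^2}\sum_t\gamma^t\,\E|I_t|,\\
0\le\zeta-V_N^R\le6\sum_t\gamma^t\,\E y_t .
\end{gathered}
\end{equation}
Given the past, $I_{t+1}$ has mean $(1-f_t)I_t$ and variance at most $1/N$. Thus $\E I_t^2\le(t+1)/N$. The imbalance cost is at most $A_3\sigma$, where $A_3$ depends only on $\gamma$.

Let $\E_0$ denote expectation given the initial states. Put $Y=\min\{K|\xi_0|,s_0\}$ and $g_t=\chi^{t-1}Y^p=(Y\gamma^{1-t})^p$ for $t\ge1$. Then $y_0=0$, $\E_0y_1=g_1$ and $\E_0y_1^2\le g_1^2+g_1/N$. For $t\ge1$, given the past, $y_{t+1}$ has mean $\chi y_t-(\chi-1)y_t^2$ and variance at most $y_t/N$.

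\emph{Reward.} It follows that $\E_0y_t\le\min\{1,g_t\}$. Split the sum according to whether $\gamma^{t-1}>Y$. As $p>1$, both parts are geometric, and $\sum_t\gamma^t\E_0y_t=\cO(Y)$. Since $\E Y\le K\sigma$, we get $\zeta-V_N^R=\cO(\sigma)$.

\emph{Cost.} By the central limit theorem, the event $\{|\xi_0|\ge\sigma/2\}$ has probability at least $1/2$ for large $N$. We work on this event. For large $N$ we have $Y\ge K\sigma/2$, and $N(K\sigma/2)^p\to\infty$ because $p<2$. The recursion $\E_0y_{t+1}^2\le\chi^2\E_0y_t^2+g_t/N$ gives, for large $N$,
\[
\frac{\E_0y_t^2}{g_t^2}\le1+\frac1N\sum_{s\ge1}\frac1{g_s}=1+\frac{\chi}{(\chi-1)NY^p}\le2 .
\]
The recursion for the mean then gives $\E_0y_{t+1}/g_{t+1}\ge\E_0y_t/g_t-2(\chi-1)g_t$. Summing, we find $\E_0y_t\ge g_t(1-2g_t)$.

Let $T$ be the last time with $g_T\le1/4$. It exists because $0<g_1\le1/4$. Since $\chi<2$, we have $g_T>1/8$, and so $\E_0y_T\ge1/16$. Also, $g_T\le1$ means that $\gamma^T\ge\gamma Y$. The process $y_t$ is nondecreasing and $\phi(y)\ge y^2$. Hence
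\[
\sum_t\gamma^ti_t\,\E_0\phi(y_t)\ge\frac{\gamma^Tz_T}{256}\ge\frac{\rho\gamma K\sigma}{512}.
\]
Off the event, this sum is nonnegative. By \eqref{values}, $V_N^C\le\zeta-(\rho\gamma K/1024-A_3)\sigma$. Taking $K\ge1024A_3/(\rho\gamma)$ makes the policy feasible for all large $N$. Finally, $V_N^*(\zeta)\le\zeta+2G\sigma$, as in the proof of Theorem \ref{thm:main}(a). \qed

\section{Two Hypotheses That Cannot Be Deleted}\label{app:necessary}

\emph{Assumption \ref{a:control}.} In the model of Section \ref{sec:threshold}, freeze every agent in its initial state. The same plan remains optimal and regular. For any Lipschitz policy, now $\E e_t^2=\cO(1/N)$ uniformly in $t$. Inequality \eqref{taylor} gives $V_N^C\ge V_\infty^R+20\sigma-\cO(1/N)$, so no universal policy exists.

\emph{Regularity.} Start from independent uniform states in $\{+,-\}$ and let $\U=\{0,1\}$. In these two states let $r=(a-\frac12)^3$ and $c=r+|I|$, where $a=\nu(1)$ and $I=\mu(+)-\mu(-)$. From every state, action $u$ leads to an additional state labelled $u$, in which reward and cost vanish. Take $\zeta=0$. Assumptions \ref{a:lip}--\ref{a:noise} and Slater's condition hold, and $\lambda=1$ is a multiplier. A universal policy must induce $a_0=1/2$. Being Lipschitz, it has $\E|a_0^N-\frac12|^3=\cO(1/N)$. Hence $V_N^C\ge\sigma/2-\cO(1/N)>0$ for large $N$, a contradiction. Tightening still succeeds in this example, but it moves the plan by order $N^{-1/6}$.

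\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

Let $U_t(\mu)$ be the mean-field cost of $(h_t^*,h_{t+1}^*,\dots)$ started at $\mu$. Put
\[
Q_t(\mu,h)=c^{\MF}(\mu,h)+\gamma U_{t+1}(P^{\MF}(\mu,h)),
\]
so that $Q_t(\mu,h_t^*)=U_t(\mu)$. The maps $P^{\MF}(\cdot,h)$ are $S$-Lipschitz and have uniformly Lipschitz derivatives. By the chain rule, the derivative of a composition of $n$ of them has Lipschitz constant $\cO(nS^{2n})$. Since $\gamma S^2<1$, the functions $U_t$ and $Q_t$ have bounded Lipschitz derivatives, uniformly in $t$.

Condition on the past at time $t$ and write $\nu=\nu^{\MF}(\mu_t^N,H_t)$. Conditioning further on one action $u_t^i$ shifts the mean of $\nu_t^N$ away from $\nu$ by at most $2/N$. Also, $\E|\nu_t^N-\nu|^2\le|\U|/N$. Taylor's formula gives
\[
\E\big[f(x_t^i,u_t^i,\mu_t^N,\nu_t^N)-f(x_t^i,u_t^i,\mu_t^N,\nu)\big]=\cO(1/N),\qquad f\in\{r,c,P\}.
\]
In particular, both the conditional mean and the conditional second moment of $\xi_{t+1}$ are $\cO(1/N)$. So the conditional mean of the stage cost plus $\gamma U_{t+1}(\mu_{t+1}^N)$ is $Q_t(\mu_t^N,H_t)+\cO(1/N)$. Similarly, $\E U_0(\mu_0^N)=C(\bh^*)+\cO(1/N)$. For a policy that agrees with $\bh^*$ except at time $t_0$, telescoping yields
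\begin{equation}\label{expansion}
V_N^C=C(\bh^*)+\gamma^{t_0}\,\E\big[Q_{t_0}(\mu_{t_0}^N,H_{t_0})-Q_{t_0}(\mu_{t_0}^N,h_{t_0}^*)\big]+\cO(1/N).
\end{equation}
The constant does not depend on the policy. The analogous formula holds for the reward.

At time $t_0$ use the rule $(1-s)h_{t_0}^*+s\bar h$, where $s=\min\{K\delta^2,s_0\}$ and $\delta=|\mu-\mu_{t_0}^*|$. This policy induces $\bh^*$ and is $4\sqrt{Ks_0}$-Lipschitz. By (a) and continuity of the derivative, there are $a,\delta_1>0$ and $s_1\in(0,1]$ such that the bracket in \eqref{expansion} is at most $-as$ whenever $\delta\le\delta_1$ and $s\le s_1$. We take $s_0\le s_1$.

By Lemma \ref{lem:basic}, $\E\delta^2=\cO(1/N)$. The event $\{\delta>\delta_1\}$ thus contributes $\cO(1/N)$ to \eqref{expansion}, uniformly in $K$ and $s_0$. By (b), the event $\{z\sigma\le\delta\le\delta_1\}$ has probability at least some $p_1>0$ for large $N$. On this event $s\ge Kz^2/N$, once $N\ge Kz^2/s_0$. Therefore
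\[
V_N^C\le\zeta+\frac{A_4-\gamma^{t_0}ap_1z^2K}{N}
\]
for large $N$, with $A_4$ independent of $K$ and $s_0$. Choose $K$ so that the numerator is negative, and then choose $s_0$ so that $4\sqrt{Ks_0}\le L_Q$. Finally, $\E s\le K\,\E\delta^2=\cO(1/N)$, and the reward version of \eqref{expansion} gives $|V_N^R-R(\bh^*)|=\cO(1/N)$. \qed

\end{document}
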